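# From Task-Specific Features to One Shared Mask: A Linear Law for Feature Selection over a Fixed Pool of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. observed that different few-shot tasks from one dataset rely on different feature channels. We determine how far this effect can go. Fix a pool of $C$ classes with arbitrary feature distributions, give each $N$-way task its own best $k$ channels, and score a mask by its Bayes accuracy. Then one shared mask of $m$ channels loses at most $kC/(Nm)$ in average accuracy. An explicit example forces a loss of $\min\{1/36,\,kC/(24Nm)\}$ whenever $C\ge 2N$ and $m\le kC(C-1)/(2N(N-1))$. For fixed $N$ and a fixed tolerance, $O(kC)$ channels even serve every task at once. For small tolerances this order is optimal. Counting important channels gives a different answer. Suppose that every pair of Gaussian classes has a channel of importance at least $1$. Keeping one of importance at least $c\in(0,1]$ for every pair takes $\Theta_c(C^{1+1/\lfloor 1/c\rfloor})$ channels in the worst case.

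**Index Terms:** Few-shot learning, feature selection, lower bounds, pairwise coupling.

## 1 Introduction

A pre-trained network supplies many more channels than one few-shot task can use. Zhang et al. [1] show that an oracle mask keeping a few percent of them can improve transfer. They also find that the useful channels change from task to task. Over the binary tasks of the Aircraft dataset, more than 85% of the channels enter the top ten of some task. They conclude that the knowledge a task needs varies widely even within one dataset. They also explain the need for more channels in tasks with more ways by the growing number of class pairs.

A pool of $C$ classes has $\binom C2$ pairs and $\binom CN$ tasks with $N$ ways. If each task has its own $k$ channels, a mask that serves them all might be very large. This raises a question.

> *How much accuracy can task-specific masks gain over one mask shared by all tasks from the same pool?*

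We show that the answer is governed by the number of classes, not by the number of pairs or tasks. The upper bounds on this gain need no independence, Gaussianity or moment assumption. Our contributions are as follows.

- **A tight bound on the average loss.** Against $k$-channel oracle masks, a shared mask of $m$ channels loses at most $kC/(Nm)$ in average Bayes accuracy (Theorem 3.2). For $C\ge2N$ and $k C/N\le m\le kC(C-1)/(2N(N-1))$, an example shows that this is optimal up to a factor of 36 (Theorem 3.3).
- **One mask for every task.** A mask of $O(kC\eta^{-2}\ln(1/\eta))$ channels is within $\eta\le1/2$ of the oracle on every binary task. The bound remains linear in $C$ for every fixed $N$ (Theorem 4.1).
- **Importance counts can overstate diversity.** In the Gaussian model of [1], preserving one important channel per pair can require polynomially more channels than preserving Bayes accuracy. We find the exact exponent (Theorem 5.1).

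These results concern the information that a mask retains about a fixed pool. They do not bound the number of shots needed to train a classifier on the shared mask.

## 2 Preliminaries

Class $a\in[C]$ has an arbitrary feature distribution $P_a$ on $\mathbb R^d$. A *task* is a set $\tau\subseteq[C]$ of $N\ge2$ classes. Its query has a uniform label $a\in\tau$ and features $z\sim P_a$.

For a statistic $W$ of $z$, let $\mathrm{acc}(\tau\mid W)$ be the best accuracy of a classifier that sees only $W$. If $W$ takes finitely many values, then
$$\mathrm{acc}(\tau\mid W)=\frac1N\sum_w\max_{a\in\tau}P_a(W=w).$$
Giving the classifier more information never lowers this quantity.

A *mask* is a set $S\subseteq[d]$, and $z_S$ denotes the retained channels. The oracle accuracy and the loss of a mask are
$$\mathrm{orc}_k(\tau)=\max_{|S|\le k}\mathrm{acc}(\tau\mid z_S),\qquad 
\Delta(\tau,S)=\big(\mathrm{orc}_k(\tau)-\mathrm{acc}(\tau\mid z_S)\big)_+ .$$
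The positive part prevents a gain on one task from offsetting a loss on another.

For each task, fix an optimal mask $S_\tau$ and a Bayes classifier $U_\tau$ that reads only $z_{S_\tau}$ and takes values in $\tau$. We call the output of a task's classifier its *vote*.

## 3 The Price of Sharing One Mask

### 3.1 A Motivating Observation: Votes Can Be Left Out

Suppose that $T$ tasks vote on the same image, and each vote must be guessed from the others. Individual guesses may be wrong. Nevertheless, they can almost reproduce the total of every class.

**Lemma 3.1 (Leave-one-out voting).** *There is a rule that maps tasks $\tau_1,\dots,\tau_T$, with repeats allowed, and votes $u_t\in\tau_t$ to probability vectors $h_t$ on $\tau_t$ with two properties.*

1. *The vector $h_t$ depends only on $\tau_t$, the multiset of tasks, and the vote counts of the other $T-1$ tasks.*
2. *Every class $a$ satisfies $\sum_t h_t(a)\ge\#\{t:u_t=a\}-1$.*

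The proof is in **Appendix A**. The rule fits class strengths to the other votes, as in a Bradley–Terry model, and it does not know the distributions $P_a$.

Let the votes come from any classifiers $U_1,\dots,U_T$, and view $h_t$ as a randomized classifier for $\tau_t$. Take the expectation of property 2 under $P_a$, sum over $a$, and divide by $N$. This gives
$$\sum_{t=1}^T\text{(accuracy of }h_t)\ \ge\ \sum_{t=1}^T\text{(accuracy of }U_t)-\frac CN. \tag{1}$$
The total deficit is bounded independently of $T$.

**Remark.** The constant in (1) is nearly exact. When $N-1$ divides $C-1$, cover $[C]$ by $(C-1)/(N-1)$ intervals of $N$ classes, with consecutive intervals sharing an endpoint. Let $z$ be the label, and let each task vote for its class nearest to $z$. Each vote is perfect on its own task and constant on every other task. Any rule therefore has total deficit $(C-1)/N$.

### 3.2 Matching Upper and Lower Bounds

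**Theorem 3.2 (Sharing is cheap).** *Let $\tau_0,\dots,\tau_T$ be independent draws from any distribution on $N$-way tasks, and let $S=S_{\tau_1}\cup\dots\cup S_{\tau_T}$. Then*
$$\mathbb E\,\Delta(\tau_0,S)\le\frac{C}{N(T+1)}.$$
*In particular, for every $m\ge1$, some mask of at most $m$ channels has average loss at most $kC/(Nm)$.*

**Theorem 3.3 (The price is unavoidable).** *Let $C\ge2N$ and $1\le m\le \frac{kC(C-1)}{2N(N-1)}$. There are class distributions on $d=k\binom CN$ channels such that $\mathrm{orc}_k(\tau)=1$ for every task, while every mask with $|S|\le m$ satisfies*
$$\mathbb E_{\tau\ \mathrm{uniform}}\,\Delta(\tau,S)\ \ge\ \min\Big\{\frac1{36},\ \frac{kC}{24Nm}\Big\}.$$

The proofs are in **Appendices B and C**. Suppose that $C\ge 2N$ and $\frac{N-1}{12(C-1)}\le\eta<\frac1{36}$. The two theorems then place the worst-case number of channels needed for average loss $\eta$ between
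$$\frac{kC}{24N\eta}\qquad\text{and}\qquad\frac{kC}{N\eta}. \tag{2}$$

**Intuition for the example.** Each image resembles its own class and a few random look-alikes. A task's channels identify the true class whenever that class belongs to the task. Otherwise they report a look-alike. Two candidates remain indistinguishable if no retained task compares either of them with another candidate. The channels are dependent and non-Gaussian. For $k=1$, the nearest-centroid classifier on a task's own channel is error-free from one shot.

**Trained classifiers.** Inequality (1) does not require Bayes classifiers. Draw $T+1$ independent episodes from the pool and train each one by the same procedure, such as oracle masking, AFIA [1] or fine-tuning. By symmetry, the rule predicts one episode from the votes of the other $T$ classifiers with expected accuracy loss at most $C/(N(T+1))$. It needs that episode's class identities, but none of its support images.

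## 4 Beyond Averages: One Mask for Every Task

An average guarantee can leave some tasks poorly served. Repeated sampling repairs them at the cost of a factor logarithmic in $C$. A different argument removes that factor.

**Theorem 4.1 (A linear law for all tasks).** *Let $0<\eta\le1/2$ and $\varepsilon=\eta/(N-1)$. For any class distributions, there is a mask with $\Delta(\tau,S)\le\eta$ for every $N$-way task and*
$$|S|\le kC\cdot\min\Big\{\frac{41\ln(1/\varepsilon)}{\varepsilon^2},\ \frac{2\log_2C}{\eta}\Big\}.$$

Together with (2), this makes the worst-case size $\Theta(kC)$ for fixed $N$, fixed $\eta<1/36$ and large $C$. The first bound comes from a greedy procedure: while some task is poorly served, add its oracle mask. The next lemma limits the number of steps, whatever their order.

**Lemma 4.2 (Few jumps).** *Let $W_1,\dots,W_T$ be finite-valued statistics and let $0<\varepsilon\le1/2$. Suppose that for every $t$ some pair of classes $\pi_t$ satisfies*
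$$\mathrm{acc}(\pi_t\mid W_1,\dots,W_t)\ge\mathrm{acc}(\pi_t\mid W_1,\dots,W_{t-1})+\varepsilon .$$
*Then $T\le41\,C\,\varepsilon^{-2}\ln(1/\varepsilon)$.*

The proofs are in **Appendix D**.

**Intuition.** The usual measure of progress is the information revealed about the label. It has a budget of $\ln C$ per class and leads to a bound of order $C\ln C$. We instead track a similarity matrix on the classes along each observed history. Its log-determinant has a budget of only $\ln2$ per class. Weighting the classes through the Lovász extension makes this potential increase when a history branches.

## 5 What Does Counting Important Channels Measure?

The evidence for task diversity in [1] comes from rankings of single channels. Consider its Gaussian model, in which channels are independent, with means $\mu_{a,i}$ and class-independent standard deviations $\sigma_i$. The importance of channel $i$ for a pair of classes is
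$$\omega_i(a,b)=\frac{|\mu_{a,i}-\mu_{b,i}|}{2\sigma_i}.$$

**Theorem 5.1 (Preserving importance).** *Fix $c\in(0,1]$ and let $L=\lfloor1/c\rfloor$. Suppose that every pair of classes has a channel of importance at least $1$. In the worst case, the smallest mask containing a channel of importance at least $c$ for every pair has size $\Theta_c(C^{1+1/L})$.*

The proof is in **Appendix E**. The size is quadratic for $c>1/2$, of order $C^{3/2}$ for $1/3<c\le1/2$, and superlinear for every fixed $c$. Yet in this same model, $3C$ channels match the Bayes accuracy of every pair's best channel (Section 6). A classifier can combine several channels, none of which ranks highly for the pair. A long list of top-ranked channels therefore does not show that the tasks need different information.

## 6 Discussion and Related Work

**Small distinguishing sets.** Bondy [2] proved that $C$ distinct binary vectors are distinguished by at most $C-1$ coordinates. Theorem 4.1 is an analogue for probability distributions, and Theorem 5.1 is an analogue with a margin.

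The closest quantitative results that we know concern volumetric spanners, introduced by Hazan and Karnin [3]. Bhaskara et al. [4, Theorem 3.6] show that any finite set of vectors in $\mathbb R^r$ has a subset of at most $3r$ vectors that expresses every member with coefficients of Euclidean norm at most $1$. Apply this to the vectors $(\mu_{a,i}/\sigma_i)_{a\in[C]}$. By Cauchy–Schwarz, some $3C$ channels satisfy $\sum_{i\in S}\omega_i(a,b)^2\ge\max_i\omega_i(a,b)^2$ for all pairs. This is the Gaussian statement used above. It relies on a common covariance and independent channels, both of which Theorems 3.2 and 4.1 drop. Theorem 3.3 shows that a factor $1/\eta$ then becomes necessary.

**Combining classifiers.** Hastie and Tibshirani [5] combine pairwise classifiers through a Bradley–Terry fit. Lemma 3.1 uses a fit of this kind to predict missing classifiers, with a guarantee that does not assume the model is correct. Error-correcting tournaments [6] train classifiers specifically for a reduction, whereas our task classifiers are given. Passing from a leave-one-out bound to an expected loss is standard [7]. Resampling the unserved tasks is in the spirit of Clarkson [8].

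**Potentials and constructions.** Hu et al. [9] use entropy increments to bound the length of representations that serve a whole class of tasks. Christiano [10] removed a logarithm in online learning by using a log-determinant, an idea that we also use. The graphs behind Theorem 5.1 are due to Conlon [11], and the matching extremal bound is due to Bukh and Tait [12].

## 7 Conclusion

Over a fixed pool, task-specific masks have an average advantage in Bayes accuracy of at most $kC/(Nm)$ over a shared mask. This order is attained in the range of Theorem 3.3. For fixed ways and tolerance, a number of channels linear in $C$ serves every task. We have not determined the exact dependence on the tolerance in this last guarantee. For binary tasks and large $C$, it lies between $1/\eta$ and $\ln(1/\eta)/\eta^2$, up to constants.

## Appendix A: Proof of Lemma 3.1

For $\lambda>0$ and $\theta\in\mathbb R^C$, define
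$$F(\theta)=\sum_{t=1}^T\ln\sum_{b\in\tau_t}e^{\theta_b}+\ln\sum_{b\in[C]}e^{-\theta_b}+\frac\lambda2\|\theta\|^2 .$$
Let $\theta(v)$ be the unique minimizer of $F(\theta)-\langle v,\theta\rangle$, so that $\nabla F(\theta(v))=v$. Put $p_t(a;\theta)=e^{\theta_a}/\sum_{b\in\tau_t}e^{\theta_b}$ for $a\in\tau_t$, and $p_t(a;\theta)=0$ otherwise.

Let $s_a=\#\{t:u_t=a\}$, let $e_a$ be the $a$-th unit vector, and define
$$h_t=p_t\big(\,\cdot\,;\theta(s-e_{u_t})\big).$$
The vector $s-e_{u_t}$ counts the other votes, so property 1 holds. Fix a class $a$ and write $\theta^a=\theta(s-e_a)$.

**Step 1: the fit reproduces the count.** The first term of $F$ is at least $\langle s,\theta\rangle$, and the second is at least $-\theta_a$. Hence $F(\theta)-\langle s-e_a,\theta\rangle\ge\frac\lambda2\|\theta\|^2$. Comparing the minimizer with $\theta=0$ gives
$$\lambda\|\theta^a\|\le\xi:=\sqrt{2\lambda(T\ln N+\ln C)}.$$
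Coordinate $a$ of the equation $\nabla F(\theta^a)=s-e_a$ now yields
$$\sum_tp_t(a;\theta^a)=s_a-1+\frac{e^{-\theta^a_a}}{\sum_be^{-\theta^a_b}}-\lambda\theta^a_a\ \ge\ s_a-1-\xi. \tag{3}$$

**Step 2: hiding a vote for another class can only help $a$.** Let $b\ne a$ and $y=\theta^b-\theta^a$. Each log-sum-exp term has a symmetric Hessian with zero row sums and nonpositive off-diagonal entries. Integrating the Hessian from $\theta^a$ to $\theta^b$ gives
$$(H+\lambda I)y=e_a-e_b,$$
where $H$ has the same properties.

Summing coordinates shows that $\sum_jy_j=0$. Since $y\neq0$, its maximum is positive. At a maximizing coordinate $j$ we have $(Hy)_j\ge0$, so $(e_a-e_b)_j>0$ and $j=a$. Thus $y_a=\max_jy_j$, which implies $p_t(a;\theta^b)\ge p_t(a;\theta^a)$ for every $t$.

It follows that $h_t(a)\ge p_t(a;\theta^a)$ whatever the vote $u_t$ is. By (3), $\sum_th_t(a)\ge s_a-1-\xi$. For fixed $T$ the rule has finitely many inputs, so it converges along some sequence $\lambda\to0$. The limit has both properties. ∎

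## Appendix B: Proof of Theorem 3.2

For $0\le t\le T$, let
$$g_t=\Big(\mathrm{orc}_k(\tau_t)-\mathrm{acc}\big(\tau_t\mid(U_{\tau_j})_{j\ne t}\big)\Big)_+ .$$
Apply (1) only to the tasks with $g_t>0$. Each resulting classifier $h_t$ uses only votes with indices $j\neq t$, so its accuracy is at most $\mathrm{acc}(\tau_t\mid(U_{\tau_j})_{j\ne t})$. Therefore $\sum_tg_t\le C/N$ for every list of tasks.

By exchangeability, $\mathbb Eg_0\le C/(N(T+1))$. The votes $U_{\tau_1},\dots,U_{\tau_T}$ are functions of $z_S$, so $\Delta(\tau_0,S)\le g_0$. For the last claim, take $T=\lfloor m/k\rfloor$ and fix a realization of $S$ that is at least as good as the average. ∎

## Appendix C: Proof of Theorem 3.3

**Construction.** Fix an integer $M$ with $2\le M\le C/N$, to be chosen below. Channels are indexed by pairs $(\tau,j)$, where $\tau$ is a task and $j\in[k]$. To sample from $P_a$, draw a uniform $J\in[k]$ and, independently, a uniform $M$-subset $A\subseteq[C]$ containing $a$. Set
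$$z_{\tau,j}=\begin{cases}a,&j=J,\ a\in\tau,\\ \min(A\cap\tau),&j=J,\ a\notin\tau,\ A\cap\tau\ne\emptyset,\\0,&\text{otherwise.}\end{cases}$$
On task $\tau$, the sum of its $k$ channels is the label. Hence $\mathrm{orc}_k(\tau)=1$.

**Indistinguishable classes.** Fix $S$ with $|S|\le m$. Let $\Gamma_j$ be the graph joining two classes when both belong to some $\tau$ with $(\tau,j)\in S$. The average edge density of $\Gamma_1,\dots,\Gamma_k$ is at most
$$\delta:=\frac{mN(N-1)}{kC(C-1)}\le\frac12 .$$

Reveal $(J,A)$ to the classifier, which can only help it. Let $Z$ be the set of isolated vertices in the subgraph of $\Gamma_J$ induced by $A$. If $a\in Z$, $a\in\tau'$ and $(\tau',J)\in S$, then $A\cap\tau'=\{a\}$, so $a=\min(A\cap\tau')$. Given $(J,A)$, the vector $z_S$ is therefore the same for all labels in $Z$.

On task $\tau$, each triple $(a,J,A)$ with $a\in A\cap\tau$ has probability $1/\big(Nk\binom{C-1}{M-1}\big)$. A classifier can be correct on at most one label in $Z\cap\tau$. Consequently,
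$$\mathbb E_\tau\Delta(\tau,S)\ge\frac C{NM}\,\mathbb E\,(X-1)_+,\qquad X=|Z\cap\tau|, \tag{4}$$
where $\tau$, $J$ and the $M$-set $A$ are now independent and uniform.

**Counting.** Every integer $x\ge0$ satisfies $(x-1)_+\ge\binom x2-\binom x3$. Given $|Z|=i\ge2$,
$$\mathbb E\binom X2=\binom i2\frac{N(N-1)}{C(C-1)},\qquad 
\mathbb E\binom X3=\frac{(i-2)(N-2)}{3(C-2)}\,\mathbb E\binom X2\le\frac13\,\mathbb E\binom X2,$$
because $iN\le C$.

Order $A$ at random. Its first two elements are both isolated unless one of the $2M-3$ pairs in $A$ meeting them is an edge. Each such pair is uniform in $[C]$. Thus
$$\mathbb E\binom{|Z|}2\ge\binom M2\big(1-(2M-3)\delta\big).$$
With $r=M-1$, inequality (4) becomes
$$\mathbb E_\tau\Delta(\tau,S)\ge\frac{N-1}{3(C-1)}\,q(r),\qquad q(r)=r\big(1-(2r-1)\delta\big). \tag{5}$$

**Choice of $M$.** Let $r_0=\lfloor C/N\rfloor-1$. Since $C\ge2N$, we have $r_0\ge\max\{1,C/(3N)\}$.

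If $r_0<1/(4\delta)$, take $r=r_0$. Then $q(r)\ge r_0/2$, and (5) is at least $1/36$.

Otherwise take $r=\lceil1/(4\delta)\rceil\le r_0$. We claim that $q(r)\ge1/(8\delta)$. For $\delta\ge1/4$, we have $r=1$ and $q(r)=1-\delta\ge1/(8\delta)$. For $\delta<1/4$, the claim follows from concavity of $q$ and
$$q\Big(\frac1{4\delta}\Big)=\frac1{8\delta}+\frac14,\qquad q\Big(\frac1{4\delta}+1\Big)=\frac1{8\delta}+\frac14-\delta .$$
So (5) is at least $\frac{N-1}{24(C-1)\delta}=\frac{kC}{24Nm}$. In both cases the choice of $M$ does not depend on $S$. ∎

## Appendix D: Proofs for Section 4

### D.1 A Determinant Inequality

**Lemma D.1.** *Let $Q$ be a real positive semidefinite matrix with unit diagonal, let $g$ be a real vector, and put $Q'_{ij}=Q_{ij}e^{-(g_i-g_j)^2}$. For all indices $a,b$,*
$$\ln\det(I+Q')-\ln\det(I+Q)\ge\tfrac14Q_{ab}^2\big(1-e^{-2(g_a-g_b)^2}\big).$$

*Proof.* The case $a=b$ asserts only nonnegativity, which follows from (6) below. For $s\in[0,1]$, let $R=R(s)$ have entries $I_{ij}+Q_{ij}e^{-s(g_i-g_j)^2}$. By the Schur product theorem, $R$ is positive definite. Its diagonal entries equal $2$.

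With $G=\mathrm{diag}(g)$, we have $dR/ds=-(G^2R-2GRG+RG^2)$. Put $B=R^{-1/2}GR^{1/2}$ and $E=B-B^\top$. Then
$$\frac d{ds}\ln\det R=2\,\mathrm{tr}(R^{-1}GRG)-2\,\mathrm{tr}\,G^2=\|E\|_F^2. \tag{6}$$
Since $R^{1/2}ER^{1/2}=GR-RG$, we get $|(g_a-g_b)R_{ab}|\le2\|E\|_{\rm op}$. The nonzero singular values of a real antisymmetric matrix occur in pairs, so
$$\|E\|_F^2\ge2\|E\|_{\rm op}^2\ge\tfrac12(g_a-g_b)^2R_{ab}^2=-\tfrac14\frac d{ds}R_{ab}^2 .$$
Integrating over $[0,1]$ proves the lemma. ∎

### D.2 Proof of Lemma 4.2

**Reduction to bits.** Let $V_t\in\{0,1\}$ be the output of an optimal test for $\pi_t$ based on $W_1,\dots,W_t$. The earlier bits are functions of $W_1,\dots,W_{t-1}$. Hence the hypothesis also holds with $V$ in place of $W$.

For a binary string $v$, let $x_a(v)$ be the probability under $P_a$ that the bit sequence starts with $v$. Choose $f_a(v)\in[0,\pi/2]$ such that
$$x_a(v1)=x_a(v)\sin^2f_a(v),\qquad x_a(v0)=x_a(v)\cos^2f_a(v).$$
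Put $\ell=2\ln(1/\varepsilon)$, and define
$$D_v(a,b)=\sum_{u\text{ a proper prefix of }v}\big(f_a(u)-f_b(u)\big)^2,\qquad Q_v(a,b)=e^{-D_v(a,b)/\ell}.$$
Each $Q_v$ is a Gaussian kernel matrix, so it is positive semidefinite with unit diagonal. Both children of $v$ have the same matrix, which we call $Q'_v$. It is the matrix of Lemma D.1 for $Q=Q_v$ and $g=f(v)/\sqrt\ell$.

**The potential.** For $x\in\mathbb R_+^C$, define
$$\Psi(x,Q)=\int_0^\infty\ln\det\big(I+Q[\{a:x_a>\lambda\}]\big)\,d\lambda,$$
where $Q[A]$ is the principal submatrix on $A$ and the empty determinant is $1$.

We use two classical facts. The log-determinant of the principal submatrices of a positive definite matrix is a submodular set function [13]. The Lovász extension of a submodular function vanishing on the empty set is convex and positively homogeneous [14]. Since $\Psi(\cdot,Q)$ is such an extension, it is subadditive.

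Hadamard's inequality gives $0\le\Psi(x,Q)\le\|x\|_1\ln2$. Therefore
$$\Phi_t:=\sum_{|v|=t}\Psi(x(v),Q_v)\in[0,\,C\ln2].$$
Since $x(v)=x(v0)+x(v1)$, subadditivity gives
$$\Phi_t-\Phi_{t-1}\ge\sum_{|v|=t-1}\big[\Psi(x(v),Q_v')-\Psi(x(v),Q_v)\big]. \tag{7}$$
Every summand is nonnegative, by Lemma D.1 applied to each principal submatrix.

**Each jump occurs on enough good histories.** Fix $t$ and write $\pi_t=\{a,b\}$. For $|v|=t-1$, put
$$w(v)=\min\{x_a(v),x_b(v)\},\qquad \beta(v)=|\sin^2f_a(v)-\sin^2f_b(v)|.$$
Then $\sum_vw(v)\le1$ and $\beta(v)\le\min\{1,|f_a(v)-f_b(v)|\}$.

The accuracy before step $t$ is $1-\frac12\sum_vw(v)$. The corresponding minima at the two children of $v$ sum to at least $w(v)(1-\beta(v))$. A jump of $\varepsilon$ therefore implies $\sum_vw(v)\beta(v)\ge2\varepsilon$.

Call $v$ *good* if $D_v(a,b)\le\ell$. The values of $\sqrt{x_ax_b}$ at the two children of a string $u$ sum to $\sqrt{x_a(u)x_b(u)}\cos(f_a(u)-f_b(u))$. Also $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$. Induction on the length gives
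$$\sum_{|v|=t-1}\sqrt{x_a(v)x_b(v)}\;e^{D_v(a,b)/2}\le1 .$$
The strings that are not good thus have total weight $\sum w(v)\le e^{-\ell/2}=\varepsilon$. It follows that $\sum_{\rm good}w\beta\ge\varepsilon$. By Cauchy–Schwarz,
$$\sum_{v\ \rm good}w(v)\beta(v)^2\ge\varepsilon^2. \tag{8}$$

**Each good history raises the potential.** Let $v$ be good, so that $Q_v(a,b)\ge1/e$. For $\lambda<w(v)$, the set $\{j:x_j(v)>\lambda\}$ contains both $a$ and $b$. By Lemma D.1, its log-determinant increases by at least
$$\frac{1-e^{-2\beta(v)^2/\ell}}{4e^2}\ge\frac{\beta(v)^2}{4e^2\ell}.$$
Here we used $2/\ell\le1/\ln2<3/2$ and $1-e^{-y}\ge y/2$ on $[0,3/2]$.

Combining this with (7) and (8) gives $\Phi_t-\Phi_{t-1}\ge\varepsilon^2/(4e^2\ell)$. Hence
$$T\le8e^2(\ln2)\,C\varepsilon^{-2}\ln(1/\varepsilon)\le41\,C\varepsilon^{-2}\ln(1/\varepsilon).\qquad∎$$

### D.3 Proof of Theorem 4.1

**First bound.** While some task satisfies $\mathrm{orc}_k(\tau)>\mathrm{acc}(\tau\mid W_1,\dots,W_{t-1})+\eta$, set $W_t=U_\tau$. This raises the accuracy of $\tau$ by more than $\eta$. We show that it raises the accuracy of some pair by at least $\eta/(N-1)$.

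Fix a value of $(W_1,\dots,W_{t-1})$. Let $x_b$ be its probability under $P_b$, and let $x_b(u)$ be the probability of this value together with $W_t=u$. Let $a$ maximize $x_b$ over $b\in\tau$. Then
$$\sum_u\max_{b\in\tau}x_b(u)-x_a\le\sum_{b\in\tau\setminus\{a\}}\Big[\sum_u\max\{x_a(u),x_b(u)\}-\max\{x_a,x_b\}\Big].$$
The bracket is nonnegative for every pair in $\tau$, so we may extend the right side to all such pairs. Summing over histories shows that $N\eta$ is at most twice the total accuracy gain of the $\binom N2$ pairs. Some pair therefore gains at least $\eta/(N-1)=\varepsilon$.

By Lemma 4.2, the procedure stops within $41C\varepsilon^{-2}\ln(1/\varepsilon)$ steps. The union of the chosen oracle masks determines all the chosen votes, so it has loss at most $\eta$ on every task.

**Second bound.** Apply Theorem 3.2 with $T=\lfloor2C/(N\eta)\rfloor$ to the uniform distribution on the tasks whose current loss exceeds $\eta$. By Markov's inequality, adding some $T$ oracle masks leaves fewer than half of these tasks. Since $\binom CN\le C^N/2$, none remain after $\lfloor N\log_2C\rfloor$ rounds. The resulting mask has at most $2kC\eta^{-1}\log_2C$ channels. ∎

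## Appendix E: Proof of Theorem 5.1

We use two published results, for each fixed $L\ge2$.

- **(E1)** [12, Theorem 1]. There is a constant $\kappa_L$ such that, for $r\ge2$, every graph on $C$ vertices with more than $\kappa_Lr^{1-1/L}C^{1+1/L}$ edges has two vertices joined by $r$ internally disjoint paths of length $L$.
- **(E2)** [11], in the form of [12, Theorem 11]. There is a constant $r_L$ such that, for all large $C$, some graph on $C$ vertices has $\Omega_L(C^{1+1/L})$ edges and at most $r_L$ paths of length at most $L$ between any two vertices.

For $L=1$, the complete graph satisfies (E2) with $r_1=1$. Say that a channel *serves* a pair if its importance for that pair is at least $c$.

**Lower bound.** Take the graph $G$ from (E2). For each pair $a<b$, delete one edge from every $a$–$b$ path of length at most $L$, and call the result $G_{ab}$. Create a channel of variance $1$ whose mean in class $y$ is
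$$\frac{2\min\{\mathrm{dist}_{G_{ab}}(a,y),\,L+1\}}{L+1}.$$
Its importance for $\{a,b\}$ is $1$. Its importance for every edge of $G_{ab}$ is at most $1/(L+1)<c$. Each channel therefore serves at most $r_L$ edges of $G$, so $\Omega_L(C^{1+1/L})$ channels are needed.

**Upper bound.** For $L=1$, keep one channel per pair. For $L\ge2$, repeatedly add a channel that serves the most unserved pairs, and view the unserved pairs as a graph.

Suppose that $a$ and $b$ are joined in this graph by $r$ internally disjoint paths of length $L$. Take a channel with $\omega_i(a,b)\ge1$. By the triangle inequality, it has importance at least $1/L\ge c$ on some edge of each path. It therefore serves at least $r$ unserved pairs.

Put $B=\kappa_LC^{1+1/L}$ and $\gamma=1-1/L$. While the number of unserved pairs lies in $(2^{j\gamma}B,\,2^{(j+1)\gamma}B]$, each step serves at least $2^j$ of them. This follows from (E1) for $j\ge1$ and is immediate for $j=0$. Stage $j$ thus lasts at most $1+2^{1-j/L}B$ steps.

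There are $O_L(\log C)$ stages, and the final $B$ or fewer pairs need at most $B$ more steps. The total is $O_L(C^{1+1/L})$. ∎
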